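# An Instance-Wise Characterization of Out-of-Distribution Benign Overfitting under Four Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Wu, Fan and Jin (2024) bounded the risk of over-parameterized ridge regression under covariate shift for sub-Gaussian sources, and asked for a matching lower bound. We determine this risk for each source distribution, signal and target covariance. We assume only four moments, a lower bound on the Gram matrix, and a sample size linear in the number of major directions. The coordinates may be arbitrarily dependent. Our formula is accurate up to constants whenever the in-distribution bias is at most of the order of the noise variance. It is asymptotically exact whenever overfitting is benign in distribution.

The formula depends on more than the two covariance matrices, and this is unavoidable. Two sub-Gaussian sources with the same covariance can have vanishing and diverging risk on the same target. We also prove a bound in terms of covariances alone, which corrects and sharpens that of Tang et al. For minimum-norm interpolation, a mixture of two Gaussians attains it.

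## 1 Introduction

Predictors are routinely used on data that differ from their training data, and many have enough parameters to interpolate the training labels. Over-parameterized linear regression under covariate shift is the simplest model with both features. Without a shift, its behavior is well understood. Overfitting is benign when a few major directions carry the signal and many minor directions absorb the noise (Bartlett et al., 2020; Tsigler and Bartlett, 2023).

Tang et al. (2024) extended this picture to arbitrary target distributions. Their main theorem multiplies the in-distribution bounds by factors that compare the source and target covariances. It is an upper bound only, and it needs a sample size polynomial in the condition number of the major directions. They leave a general matching lower bound open. One obstacle is that their sources may have dependent coordinates, whereas the known exact formulas for the Out-of-Distribution (OOD) risk rely on independence or concentration.

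We show that dependence changes the answer. Ridge regression implicitly weights each observation by roughly $1/(\lambda+\|x_{-k}\|^2)$, where $x_{-k}$ is its minor component. If this weight is correlated with the direction of $x$, part of the estimation error moves into new directions. In distribution the cost is a constant factor, but a target distribution can magnify it without bound.

**Our contributions.**

1. We characterize the OOD risk of ridge regression, including minimum-norm interpolation, by one matrix fixed-point equation (Theorem 1). When the in-distribution bias is at most of the order of the noise variance, this gives matching upper and lower bounds. It also gives a necessary and sufficient condition for OOD benign overfitting (Corollary 2). When overfitting is benign in distribution, it gives the exact leading constant. The hypotheses are weaker than those of Tang et al.: four moments and $n\gtrsim k$ suffice, whatever the condition number.

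2. We determine what covariances alone can guarantee. Theorem 3 restores a term missing from the bias bound of Tang et al. and squares their factor $n/r_k$, apart from a term of the same form as the variance. Theorem 4 shows that the resulting risk bound is optimal for minimum-norm interpolation. Corollary 5 shows that no function of the covariances, signal and noise level matches the risk of every source.

### 1.1 Related work

**Over-parameterization.** Bartlett et al. (2020) and Tsigler and Bartlett (2023) give the in-distribution theory on which we build. The upper bounds of the latter allow dependent coordinates. Lecué and Shang (2022) treat heavy-tailed designs, and Barzilai and Shamir (2024) treat kernel features. These results concern the risk on the source. Barzilai and Shamir (2026) find a different failure of Gaussian predictions, for minimum-$\ell_1$ interpolation without a shift.

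**Out-of-Distribution generalization.** Ge et al. (2024) give sharp rates for under-parameterized models. For over-parameterized models, Tripuraneni et al. (2021) and Patil et al. (2024) derive asymptotic formulas with Gaussian inputs or independent whitened coordinates. Mallinar et al. (2024) obtain finite-sample bounds for independent coordinates and commuting covariances. The closest work is Tang et al. (2024), whose setting and notation we adopt. We know of no published two-sided result at their level of generality.

**Deterministic equivalents.** Our proof replaces the population by the sample one observation at a time. This martingale interpolation is due to Cheng and Montanari (2024); see also Misiakiewicz and Saeed (2024). Those works assume that quadratic forms in the features concentrate. So do the recent local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026). That assumption makes the implicit weights constant, and so excludes the effect studied here.

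Equations with observation-dependent weights are familiar from robust scatter estimation (Maronna, 1976; Tyler, 1987). Apart from a truncation, ours is the equation used by Niu et al. (2025) for the mean of a subsampled inverse, when the sample size exceeds the effective dimension. What we add is an error bound of order $n^{-1/2}$ in every direction, valid in the interpolating regime and under four moments. An arbitrary target requires this directional accuracy.

## 2 Covariate shift setup

### 2.1 Data

We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathcal P_S$ in $\mathbb R^d$ and $y_i=x_i^T\beta+\epsilon_i$. The noise is independent of the covariates, with mean zero and variance $v^2>0$. We choose coordinates in which
$$\Sigma=\Sigma_S=\mathbb E[xx^T]=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d\ge0 .$$
The target enters only through its second moment matrix $\Sigma_T$, which is arbitrary. Write $\|u\|_M^2=u^TMu$. We call the source $\sigma$-sub-Gaussian if $\|u^Tx\|_{\psi_2}\le\sigma\|u\|_\Sigma$ for all $u$.

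### 2.2 Estimator and risk

Let $X\in\mathbb R^{n\times d}$ be the design matrix. For $\lambda\ge0$, put $A=XX^T+\lambda I$ and $P=I-X^TA^{-1}X$. The ridge estimator is $\hat\beta=X^TA^{-1}Y$. Its excess risk on the target is $\mathbb E_\epsilon\|\hat\beta-\beta\|_{\Sigma_T}^2=B+V$, where
$$B=\|P\beta\|_{\Sigma_T}^2,\qquad V=v^2\|\Sigma_T^{1/2}X^TA^{-1}\|_{\rm F}^2 .$$

### 2.3 The structure of covariance

Fix $k\ge0$. Subscripts $k$ and $-k$ denote the blocks of the first $k$ (major) and the remaining (minor) coordinates. Assume $\tilde\lambda=\lambda+\sum_{j>k}\lambda_j>0$, and set
$$\gamma=\frac{\tilde\lambda}{n},\qquad r_k=\frac{\tilde\lambda}{\lambda_{k+1}},\qquad R_k=\frac{\tilde\lambda^2}{\sum_{j>k}\lambda_j^2}.$$
For comparisons with Tang et al., we take $\lambda_{k+1}>0$ and use their quantities
$$\mathcal T=\Sigma_{S,k}^{-1/2}\Sigma_{T,k}\Sigma_{S,k}^{-1/2},\quad \mathcal U=\Sigma_{S,-k}\Sigma_{T,-k},\quad \mathcal V=\Sigma_{S,-k}^2,\quad B_{\rm ID}=\gamma^2\|\beta_k\|^2_{\Sigma_{S,k}^{-1}}+\|\beta_{-k}\|^2_{\Sigma_{S,-k}}.$$

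Our own statements use
$$G=\gamma(\Sigma+\gamma I)^{-1},\qquad H=G\Sigma G,\qquad \mathcal M=\gamma^{-2}H^{1/2}\Sigma_TH^{1/2},$$
$$b=\|\beta\|_H,\qquad D_S=\gamma^{-2}\operatorname{tr}(H\Sigma),\qquad D_T=\operatorname{tr}\mathcal M .$$
Here $b^2$ is the in-distribution bias of population ridge regression at level $\gamma$. The numbers $D_S$ and $D_T$ are effective dimensions of the source and the target. Comparing diagonal entries gives
$$b^2\le B_{\rm ID},\qquad D_S\le k+\min\Big\{n,\frac{n^2}{R_k}\Big\},\qquad \frac{D_T}{n}\le\frac{\operatorname{tr}\mathcal T}{n}+\frac n{R_k}\frac{\operatorname{tr}\mathcal U}{\operatorname{tr}\mathcal V}.\tag{1}$$
If $\lambda_{k+1}\le\gamma\le\lambda_k$, the first and last inequalities also hold in reverse, up to a factor of 4.

## 3 Over-parameterized ridge regression

### 3.1 Warm-up: the known upper bound

Tang et al. assume a centered sub-Gaussian source and the condition CondNum$(k,\delta,L)$ of Tsigler and Bartlett. It requires that, with probability at least $1-\delta$, the matrix $A_k=\lambda I+X_{-k}X_{-k}^T$ be positive definite with condition number at most $L$. They also require $cN<n<r_k$, where their target-independent choice of $N$ is
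$$N=(k+\ln\tfrac1\delta)^3(\lambda_1/\lambda_k)^8(1+\tilde\lambda/\lambda_k).$$
Their Theorem 2 asserts that, with probability at least $1-3\delta$,
$$\frac V{cv^2}\le\frac{\operatorname{tr}\mathcal T}{n}+\frac n{R_k}\frac{\operatorname{tr}\mathcal U}{\operatorname{tr}\mathcal V},\qquad \frac Bc\le B_{\rm ID}\Big(\|\mathcal T\|+\frac n{r_k}\frac{\|\Sigma_{T,-k}\|}{\|\Sigma_{S,-k}\|}\Big).\tag{2}$$

**Remark 1 (A missing term).** The bias bound in (2), as stated in the December 2024 version, needs the additional term $\|\beta_{-k}\|^2_{\Sigma_{T,-k}}$. To see this, append to a Gaussian instance an independent coordinate of variance $t$. Take $\beta=e_d$ and $\Sigma_T=\Sigma_S+e_de_d^T$. As $t\downarrow0$ with $n$ fixed, $B\ge(e_d^TPe_d)^2\to1$, while the bound is $O(t)$. The term is present in their decomposition and is lost in its last step.

### 3.2 The Out-of-Distribution risk

**Assumption 1 (Four moments).** For some $\kappa\ge1$ and all $u$, $\ \mathbb E(u^Tx)^4\le\kappa^2\|u\|_\Sigma^4$.

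**Assumption 2 (Gram matrix).** For some $L\ge1$ and $\delta\le1/2$, $\ \mathbb P\big(A\succeq(\tilde\lambda/L)I\big)\ge1-\delta$.

Both follow from the hypotheses of Tang et al. Sub-Gaussianity gives Assumption 1 with $\kappa=2\sigma^2$. Under CondNum, the smallest eigenvalue of $A$ is at least $\operatorname{tr}(A_k)/(nL)$. By (7) below, this is at least $\tilde\lambda/(2L)$ outside an event of exponentially small probability. Assumption 2 also holds for every source when $\lambda\ge\sum_{j>k}\lambda_j$, with $L=2$ and $\delta=0$.

Put $K=2^{12}\kappa^2$ and $\tau=\tilde\lambda/(8KL^2)$. Let $Q$ be the unique positive definite solution (Lemma 8) of
$$Q=\Big(I+n\,\mathbb E\frac{xx^T}{s(x)}\Big)^{-1},\qquad s(x)=\max\{\lambda+x^TQx,\ \tau\},\tag{3}$$
where $x\sim\mathcal P_S$. The floor $\tau$ limits the weight of rare observations. Define
$$\bar B=\|Q\beta\|_{\Sigma_T}^2,\qquad \bar V=v^2n\,\mathbb E\frac{\|Qx\|_{\Sigma_T}^2}{s(x)^2},\qquad \varepsilon_{\rm ID}=\frac{1+D_S}{n}+\frac{b^2}{v^2}.\tag{4}$$

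**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $c$, depending only on $\kappa$ and $L$, with the following property. For all $n\ge c(k+1)$, all $\beta$ and $\Sigma_T$, and all $\eta\in(0,1)$, the following hold with probability at least $1-\delta-c/n-\eta$.*

*(i) Both $V$ and $\bar V$ lie between $c^{-1}v^2D_T/n$ and $cv^2D_T/n$.*

*(ii) The bias and variance satisfy*
$$\big(\sqrt B-\sqrt{\bar B}\big)^2\le\frac c\eta\,\frac{b^2D_T}{n},\qquad \big(\sqrt V-\sqrt{\bar V}\big)^2\le\frac c\eta\,\frac{1+D_S}{n}\,\bar V .$$

*(iii) With $\Gamma=c\,\big(1+b^2/(\eta v^2)\big)$,*
$$\Gamma^{-1}(\bar B+\bar V)\le B+V\le\Gamma(\bar B+\bar V),\qquad \Big|\sqrt{B+V}-\sqrt{\bar B+\bar V}\Big|\le c\sqrt{\frac{\varepsilon_{\rm ID}}\eta\,\bar V}.$$

*Part (i) alone holds with probability at least $1-\delta-c/n$. For a $\sigma$-sub-Gaussian source, $c/n$ may be replaced by $ce^{-n/c}$ in both probabilities, with $c$ also depending on $\sigma$.*

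The theorem has three consequences.

1. **The variance bound in (2) is tight on every instance.** The condition $cN<n<r_k$ implies $\lambda_{k+1}\le\gamma\le\lambda_k$. So part (i) and the reverse of (1) give the matching lower bound, with no independence assumption.

2. **In-distribution benign overfitting makes the formula exact.** By (1), $\varepsilon_{\rm ID}\le(k+1)/n+n/R_k+B_{\rm ID}/v^2$. Up to constants, this is the in-distribution bound of Tsigler and Bartlett divided by $v^2$. When it and $\delta$ tend to zero,
$$B+V=\big(1+O_{\mathbb P}(\sqrt{\varepsilon_{\rm ID}})\big)(\bar B+\bar V).$$
The rate does not depend on $\Sigma_T$, so arbitrarily large shifts in the minor directions are covered.

3. **Only the bias is sensitive to dependence.** The covariances determine the order of $V$. Without a shift they also determine the order of $\bar B$, which is $b^2$ by Lemma 9. With a shift they do not, as Section 4 shows.

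Part (iii) gives the following criterion at once.

**Corollary 2.** *Consider instances of Theorem 1 with $n\to\infty$, $\delta\to0$, $b=O(1)$, and $\kappa,L,v$ fixed. Then $B+V\to0$ in probability if and only if $\|Q\beta\|_{\Sigma_T}\to0$ and $D_T/n\to0$.*

**Remark 2 (An explicit weight).** Suppose $k/n+n/R_k\le n^{-1/2}$. Then there is no need to solve (3). Theorem 1 remains true when $Q$, $\bar B$ and $\bar V$ are computed from
$$s_0(x)=\max\{\lambda+\|x_{-k}\|^2,\ \tau\},$$
with $D_S$ replaced by $k+n^2/R_k$. This follows from Lemma 9(c) and Theorem 13.

**Remark 3 (Very small noise).** If $b\gg v$ and $\bar B\lesssim b^2D_T/n$, part (ii) bounds $B$ only from above. The term $b^2D_T/n$ cannot be added to a general lower bound. Indeed, let $x$ lie in one of two coordinate blocks, chosen at random. Then $P$ is block diagonal, so $B=0$ whenever $\beta$ and $\Sigma_T$ are supported on different blocks.

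## 4 What the covariances determine

### 4.1 A sharper upper bound

**Theorem 3.** *Let the source be $\sigma$-sub-Gaussian and satisfy Assumption 2. There is $c=c(\sigma,L)$ such that, for $n\ge c(k+1)$, with probability at least $1-\delta-ce^{-n/c}$,*
$$\frac Bc\le\|G\beta\|_{\Sigma_T}^2+b^2\Big(\|\mathcal M\|+\frac{D_T}n\Big).$$
*On the same event,*
$$\frac Bc\le\|\beta_{-k}\|^2_{\Sigma_{T,-k}}+B_{\rm ID}\Big(\|\mathcal T\|+\Big(\frac n{r_k}\Big)^2\frac{\|\Sigma_{T,-k}\|}{\|\Sigma_{S,-k}\|}+\frac n{R_k}\frac{\operatorname{tr}\mathcal U}{\operatorname{tr}\mathcal V}\Big).\tag{5}$$

When $n<r_k$, each of the last two terms in the parentheses of (5) is at most the minor-direction term of (2). If $\Sigma_{T,-k}$ has rank at most $n$, both are smaller by a factor of at least $r_k/n$. That factor is $n$ when $r_k=n^2$, as in the simulations of Tang et al.

### 4.2 A matching lower bound

For $b\le v$, Theorems 1(i) and 3 bound the risk by a constant times
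$$\mathcal R_{\rm cov}=\|G\beta\|_{\Sigma_T}^2+b^2\|\mathcal M\|+v^2D_T/n .$$

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $\lambda=0$, $n\ge c(k+1)$ and $r_k\ge cn$. For every $\Sigma_T$ and every $\beta$ with $b\le v$, there is a source with covariance $\Sigma_S$ for which*
$$\mathbb P\big(B+V\ge\mathcal R_{\rm cov}/c\big)\ge0.9 .$$
*This source is a mixture of two centered Gaussians. It is $2$-sub-Gaussian and satisfies CondNum$(k,2e^{-n},7)$.*

Other sources with the same covariance can do far better.

**Corollary 5.** *Let $\lambda=0$, $v=1$, $k=2$, $\beta=e_1$, and*
$$\Sigma_S=\operatorname{diag}(1,1,n^{-9/8}I_{n^2}),\qquad \Sigma_T=\Sigma_S+\sqrt n\,e_2e_2^T .$$
*As $n\to\infty$, the excess risks have the following exact orders in probability.*

| Source | In distribution | On the target |
|---|---|---|
| Gaussian | $n^{-1/4}$ | $n^{-1/4}$ |
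| Mixture of Theorem 4 | $n^{-1/4}$ | $n^{1/4}$ |

Both sources meet the hypotheses of Tang et al. for any fixed confidence level and large $n$. So a two-sided answer to their question must use more of the source than its covariance, as $Q$ does.

## 5 Conclusion and discussion

The weighted population problem (3) governs the OOD risk of ridge regression under four moments and arbitrary dependence. Covariances determine the order of the variance and, for interpolation, the worst case of the risk. They do not determine whether a given source overfits benignly on a given target.

Two questions remain. One is the order of the bias in the nearly noiseless case of Remark 3. The other is the exact constant when $\varepsilon_{\rm ID}$ is of order one, where we determine only the order of the risk.

## Appendix A. Ridge regression

Assumptions 1 and 2 are in force. The letter $C$ denotes constants depending only on $\kappa$ and $L$, and on $\sigma$ where sub-Gaussianity is used. We assume $n\ge c(k+1)$, with $c$ chosen large after these constants. In particular, $D_S\le2n$.

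We write $\|f\|_{L^2}$ for the $L^2$ norm of $f(x)$ over a fresh $x\sim\mathcal P_S$, with the sample held fixed. Assumption 1, with the triangle and Cauchy–Schwarz inequalities, gives
$$\|x^TMx\|_{L^2}\le\kappa\operatorname{tr}(M\Sigma)\quad(M\succeq0),\qquad \|(u^Tx)(w^Tx)\|_{L^2}\le\kappa\|u\|_\Sigma\|w\|_\Sigma .\tag{6}$$

### A.1 Concentration inequalities

For fixed $M\succeq0$, Chebyshev's inequality gives
$$\mathbb P\Big(\Big|\frac1n\sum_ix_i^TMx_i-\operatorname{tr}(M\Sigma)\Big|>\frac12\operatorname{tr}(M\Sigma)\Big)\le\pi_n\tag{7}$$
with $\pi_n=C/n$. For a sub-Gaussian source, $\|x^TMx\|_{\psi_1}\le\sigma^2\operatorname{tr}(M\Sigma)$. Bernstein's inequality then allows $\pi_n=Ce^{-n/C}$.

The next lemma is an instance of the small-ball method of Mendelson (2015). We enlarge $\pi_n$ to cover its failure probability.

**Lemma 6.** *Let $\mathcal W$ be a fixed subspace of dimension at most $k+1$ containing $e_1,\dots,e_k$. Let $\Pi$ be the orthogonal projector onto $\mathcal W^\perp$. With probability at least $1-e^{-n/(32\kappa^4)}$,*
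$$\|w\|_\Sigma^2\le K\Big(\frac1n\sum_{i\in\mathcal I}(x_i^Tw)^2+\gamma\|\Pi w\|^2\Big)\tag{8}$$
*for all $w$ and all $\mathcal I\subseteq[n]$ that omit at most $n/(4\kappa^2)$ indices.*

*Proof.* By homogeneity it suffices to treat
$$\mathcal F=\{w:\|w\|_\Sigma=1,\ K\gamma\|\Pi w\|^2\le1\}.$$
Let the entries of the random vector $\xi$ form an $L^2$-orthonormal basis of $\{x^Tw:w\in\mathcal W\}$. Put $x'=x-\mathbb E[x\xi^T]\xi$. Then $x'=\Pi x'$ almost surely, and $\mathbb E\|x'\|^2\le\mathbb E\|\Pi x\|^2\le n\gamma$.

For $w\in\mathcal F$ we have $x^Tw=\xi^Ta+x'^T\Pi w$ with $\|a\|\le1$. So, for independent random signs $\omega_i$,
$$\mathbb E\sup_{w\in\mathcal F}\frac1n\sum_i\omega_ix_i^Tw\le\sqrt{\frac{k+1}n}+\frac1{\sqrt K}\le\frac1{32\kappa}.$$

The function $\psi(t)=\min\{t^2,\kappa^2\}$ is $2\kappa$-Lipschitz and is at least $t^2-t^4/(4\kappa^2)$. Hence $\mathbb E\psi(x^Tw)\ge3/4$ on $\mathcal F$. Symmetrization and contraction give
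$$\mathbb E\sup_{w\in\mathcal F}\Big(\mathbb E\psi(x^Tw)-\frac1n\sum_i\psi(x_i^Tw)\Big)\le\frac18 .$$
By the bounded differences inequality, this supremum is at most $1/4$ with the stated probability. Then $\frac1n\sum_i\psi(x_i^Tw)\ge1/2$ on $\mathcal F$. Omitting $n/(4\kappa^2)$ terms leaves at least $1/4$, and $K\ge4$. ∎

Let $E$ be the event on which the following three statements hold.

- (E1) $A\succeq(\tilde\lambda/L)I$.
- (E2) The conclusion of Lemma 6 holds for $\mathcal W=\operatorname{span}(e_1,\dots,e_k)$.
- (E3) $\frac1n\sum_i\|Gx_i\|_\Theta^2\le2\operatorname{tr}(H\Theta)$ for each $\Theta\in\{\Sigma,\Sigma_T,\beta\beta^T\}$.

This event is invariant under permutations of the sample, and $\mathbb P(E)\ge1-\delta-4\pi_n\ge1/4$.

**Lemma 7.** *On $E$, $\ \|\Sigma^{1/2}X^TA^{-1}\|^2\le2KL/n$. Moreover, if $0\preceq J\preceq a\Sigma/\gamma$, then*
$$X(I+J)^{-1}X^T+\lambda I\succeq\frac{\tilde\lambda}{L(1+2aK)}I .$$

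*Proof.* Let $\|y\|=1$ and $w=X^TA^{-1}y$. Then $\|Xw\|\le1$ and
$$\|w\|^2+\lambda\|A^{-1}y\|^2=y^TA^{-1}y\le L/\tilde\lambda .$$
So (8) gives $\|w\|_\Sigma^2\le2KL/n$. Next, $1=y^TXw+\lambda y^TA^{-1}y$. By Cauchy–Schwarz,
$$1\le y^T\big(X(I+J)^{-1}X^T+\lambda I\big)y\cdot\big(\|w\|_{I+J}^2+\lambda\|A^{-1}y\|^2\big).$$
The last factor is at most $L(1+2aK)/\tilde\lambda$. ∎

### A.2 The weighted population problem

**Lemma 8.** *Equation (3) has exactly one positive definite solution.*

*Proof.* Write (3) as $Q=\Phi(Q)$. The map $\Phi$ is continuous and order preserving, with values between $(I+n\Sigma/\tau)^{-1}$ and $I$. Its iterates from $I$ therefore decrease to a solution.

For $t>1$ we have $\Phi(tQ)\prec t\Phi(Q)$. Suppose $Q$ and $Q'$ are solutions, and the least $t$ with $Q'\preceq tQ$ exceeds 1. Then $Q'\preceq\Phi(tQ)\prec tQ$, contradicting minimality. So $Q'\preceq Q$, and by symmetry $Q'=Q$. ∎

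It is useful to allow approximate solutions. A *weight* is a measurable function $s\ge\tau$. Given a weight, put
$$S=\mathbb E\frac{xx^T}{s(x)},\qquad Q=(I+nS)^{-1},\qquad \zeta=\tilde\lambda^{-1}\big\|s-\max\{\lambda+x^TQx,\tau\}\big\|_{L^2},$$
and define $\bar B$ and $\bar V$ by (4). We call $\zeta$ the *defect*. The solution of (3) has defect zero.

**Lemma 9.** *Suppose that $\zeta\le1$, or that $s=s_0$. Then:*

*(a) $\|s\|_{L^2}\le6\kappa\tilde\lambda$ and $\Sigma/(C\gamma)\preceq nS\preceq C\Sigma/\gamma$.*

*(b) $H/C\preceq Q\Sigma Q\preceq CH$, and $|u^T(Q-G)w|\le C\|u\|_H\|w\|_H/\gamma$ for all $u,w$.*

*(c) $\big\|x^TQx-\|x_{-k}\|^2\big\|_{L^2}\le C\tilde\lambda(k/n+n/R_k)$. In particular, $s_0$ has defect at most $C(k/n+n/R_k)$.*

*(d) $C^{-1}v^2D_T/n\le\bar V\le Cv^2D_T/n$.*

*Proof.* (a) Clearly $S\preceq\Sigma/\tau$, and $t=\|s\|_{L^2}$ is finite. By Cauchy–Schwarz and (6),
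$$\|u\|_\Sigma^4\le\|u\|_S^2\,\mathbb E[(u^Tx)^2s(x)]\le\kappa t\,\|u\|_S^2\|u\|_\Sigma^2 .$$
So $S\succeq\Sigma/(\kappa t)$, and hence $\operatorname{tr}(Q\Sigma)\le\kappa tk/n+\sum_{j>k}\lambda_j$. If $\zeta\le1$, then
$$t\le\tilde\lambda+\tau+\lambda+\kappa\operatorname{tr}(Q\Sigma)\le3\kappa\tilde\lambda+t/2 .$$
If $s=s_0$, then $t\le\tau+\kappa\tilde\lambda$ directly.

(b) With $\Xi=\Sigma/\gamma-nS$, we have $Q-G=Q\Xi G=G\Xi Q$. By (a), $\Xi=\Sigma^{1/2}\Xi_0\Sigma^{1/2}$ with $\|\Xi_0\|\le C/\gamma$. Also, $\Sigma^{1/2}Q\Sigma^{1/2}$ and $\Sigma^{1/2}G\Sigma^{1/2}$ have norm at most $C\gamma$. Therefore
$$\|(Q-G)u\|_\Sigma\le C\min\{\|Gu\|_\Sigma,\|Qu\|_\Sigma\},$$
which proves the first claim. The second follows from $u^T(Q-G)w=(Qu)^T\Xi Gw$.

(c) By (b) and (6), $\|x^T(Q-G)x\|_{L^2}\le C\gamma D_S$. Since $G$ is diagonal,
$$\big\|x^TGx-\|x_{-k}\|^2\big\|_{L^2}\le\kappa\Big(k\gamma+\gamma^{-1}\sum_{j>k}\lambda_j^2\Big).$$
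Add these bounds and use (1).

(d) Put $f=\|Qx\|^2_{\Sigma_T}$. By (b), $\mathbb Ef$ is within constant factors of $\gamma^2D_T$. For the upper bound, $\mathbb E[f/s^2]\le\mathbb Ef/\tau^2$. For the lower bound, Hölder's inequality and (6) give
$$(\mathbb Ef)^3\le\mathbb E[f/s^2]\,(\mathbb E[fs])^2\le\mathbb E[f/s^2]\,(\kappa t\,\mathbb Ef)^2 .\qquad∎$$

### A.3 The order of the variance

**Lemma 10.** *On $E$, $V\le Cv^2D_T/n$. On $E$, outside a further event of probability at most $4\pi_n$, $V\ge v^2D_T/(8K^2n)$.*

*Proof.* Write $\Sigma_T=\sum_ju_ju_j^T$. Then $V=v^2\sum_j\|A^{-1}Xu_j\|^2$ and $\sum_j\|u_j\|_H^2=\gamma^2D_T$. Since $u=Gu+\Sigma Gu/\gamma$, (E1) and Lemma 7 give
$$\|A^{-1}Xu\|^2\le\frac C{n\gamma^2}\Big(\frac{\|XGu\|^2}n+\|u\|_H^2\Big).$$
Summing over $u=u_j$ and using (E3) proves the upper bound.

For the lower bound, fix $u$. Put $\gamma'=K\gamma$ and $g=\gamma'(\Sigma+\gamma'I)^{-1}u$, so that $\|g\|_\Sigma\ge\|u\|_H$. Call $u$ *good* if $\|Xg\|^2\le2n\|g\|_\Sigma^2$ and (8) holds for $\mathcal W=\operatorname{span}(e_1,\dots,e_k,g)$. This fails with probability at most $2\pi_n$.

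Suppose that $E$ holds and $u$ is good. Put $a=A^{-1}Xu$, $w=u-X^Ta$ and $h=w-g$. Then $Xw=\lambda a$ and $h=\Sigma g/\gamma'-X^Ta$. Taking the inner product of the latter identity with $\gamma'h$ gives
$$\gamma'\big(\|h\|^2+\lambda\|a\|^2\big)=w^T\Sigma g-\|g\|_\Sigma^2+\gamma'a^TXg .$$
Since $\|\Pi w\|\le\|h\|$ and $\lambda\le n\gamma$, the left side is at least $\|w\|_\Sigma^2$ by (8). Thus
$$\tfrac34\|g\|_\Sigma^2\le\|w\|_\Sigma^2-w^T\Sigma g+\|g\|_\Sigma^2\le\gamma'\sqrt{2n}\,\|a\|\,\|g\|_\Sigma ,$$
and so $\|a\|^2\ge\|u\|_H^2/(4K^2n\gamma^2)$.

We finish by averaging, as in Bartlett et al. (2020). By Markov's inequality, with probability at least $1-4\pi_n$ the good $u_j$ carry at least half of $\sum_j\|u_j\|_H^2$. ∎

### A.4 From the population to the sample

In this subsection $\lambda>0$, and $s$ is a weight with $\zeta\le1$. Put $M_0=Q$. For $i=1,\dots,n$, define recursively
$$N_i=\Big(I+(n-i)S+\sum_{j<i}\frac{x_jx_j^T}{\ell_j}\Big)^{-1},\qquad s_i(x)=\max\{\lambda+x^TN_ix,\tau\},$$
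$$\ell_i=s_i(x_i)-x_i^TN_ix_i,\qquad M_i=\Big(N_i^{-1}+\frac{x_ix_i^T}{\ell_i}\Big)^{-1}=N_i-\frac{N_ix_ix_i^TN_i}{s_i(x_i)} .$$
Thus observation $i$ receives its own penalty $\ell_i\in[\lambda,\tilde\lambda]$, which keeps the denominator at least $\tau$. We show in A.5 that every $\ell_i$ equals $\lambda$ on $E$. Also put
$$\rho_i(u)^2=\|u\|_H^2+\frac1n\sum_{j<i}(x_j^TGu)^2 .$$

**Lemma 11.** *There is $C_1=C_1(\kappa,L)$ such that, on $E$, for each $i\le n$,*
$$\|\Sigma^{1/2}N_i\Sigma^{1/2}\|\le C_1\gamma\qquad\text{and}\qquad \|N_iu\|_\Sigma\le C_1\rho_i(u)\ \text{ for all }u.\tag{9}$$

*Proof.* Let $Z$ consist of the first $i-1$ rows of $X$. Let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_{i-1})$ and $J=(n-i)S$. Then
$$\Sigma\preceq C\big(\gamma(I+J)+Z^TZ/n\big)\preceq C\gamma N_i^{-1}.\tag{10}$$
The first inequality follows from (E2) if $n-i+1\le n/(4\kappa^2)$. Otherwise $n-i\ge n/(8\kappa^2)$, and it follows from Lemma 9(a). The second uses $\Lambda\preceq n\gamma I$. This proves the first bound in (9).

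With $g=Gu$, we have
$$N_iu=g+N_i(\Sigma/\gamma-J)g-w,\qquad w=N_iZ^T\Lambda^{-1}Zg .$$
Since $J\preceq C\Sigma/\gamma$, the first two terms have $\Sigma$-norm at most $C\|g\|_\Sigma$.

The vector $w$ minimizes $\|w\|_{I+J}^2+\|Zw-Zg\|_{\Lambda^{-1}}^2$. The minimum is
$$(Zg)^T\big(Z(I+J)^{-1}Z^T+\Lambda\big)^{-1}Zg\le C\|Zg\|^2/\tilde\lambda ,$$
by Lemma 7 applied to a principal submatrix. Hence $\|w\|^2_{I+J}\le C\|Zg\|^2/\tilde\lambda$ and $\|Zw\|\le C\|Zg\|$. Now (10) gives $\|w\|_\Sigma^2\le C\|Zg\|^2/n$. ∎

Let $\chi_i$ be the indicator of (9), which is a function of $x_1,\dots,x_{i-1}$. Let $E'$ be the event that $\chi_1=\dots=\chi_n=1$ and that (E3) holds with its sums restricted to $i<n$. Then $E\subseteq E'$, and $E'$ is independent of $x_n$.

**Lemma 12.** *For $M\in\{N_n,M_n\}$ and $\Theta,\Theta'\in\{\Sigma,\Sigma_T,\beta\beta^T\}$,*
$$\mathbb E\,1_{E'}\|s_n-s\|_{L^2}^2\le C\tilde\lambda^2\big(\zeta^2+D_S^2/n^3\big),\tag{11}$$
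$$\mathbb E\,1_{E'}\|\Theta^{1/2}(M-Q)\Theta'^{1/2}\|_{\rm F}^2\le\frac C{\gamma^2}\Big(\frac1n+\zeta^2\Big)\operatorname{tr}(H\Theta)\operatorname{tr}(H\Theta').\tag{12}$$

*Proof.* Put $S_i=\mathbb E_x[xx^T/s_i(x)]$, $\Delta_i=\|s_i-s\|_{L^2}/\tilde\lambda$ and $\rho=\rho_n$. Since $M_{i-1}^{-1}=N_i^{-1}+S$,
$$0\preceq N_i-M_{i-1}=N_iSN_i-N_iSM_{i-1}SN_i\preceq N_iSN_i .$$
Therefore
$$M_i-M_{i-1}=\Psi_i+N_i(S-S_i)N_i-N_iSM_{i-1}SN_i,\qquad \Psi_i=N_i\Big(S_i-\frac{x_ix_i^T}{s_i(x_i)}\Big)N_i .$$

*Step 1: the martingale.* The process $W_m=\sum_{i\le m}\chi_i\Psi_i$ is a martingale. For fixed $u,w$ and $m\le n$, orthogonality of its increments, (6) and (9) give
$$\mathbb E(u^TW_mw)^2\le\frac{Cn}{\tau^2}\,\mathbb E[\rho(u)^2\rho(w)^2]\le\frac{Cn}{\tilde\lambda^2}\|u\|_H^2\|w\|_H^2 .\tag{13}$$
The last step uses $\mathbb E\rho(u)^4\le(1+\kappa)^2\|u\|_H^4$.

*Step 2: the remaining terms.* We have $|1/s-1/s_i|\le|s-s_i|/\tau^2$. So on $E'$, Cauchy–Schwarz, (6) and (9) give
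$$|u^TN_i(S-S_i)N_iw|\le C\rho(u)\rho(w)\Delta_i/\tilde\lambda .$$
Next, $M_{i-1}\preceq N_i$ and $S\preceq\Sigma/\tau$ imply $\|S^{1/2}M_{i-1}S^{1/2}\|\le C_1\gamma/\tau\le C/n$. Hence
$$|u^TN_iSM_{i-1}SN_iw|\le\frac{C\rho(u)\rho(w)}{n\tilde\lambda},\qquad |u^T(N_i-M_{i-1})w|\le\frac{C\rho(u)\rho(w)}{\tilde\lambda}.$$
Let $M=M_m$ with $m\le n$, or $M=N_{m+1}$ with $m<n$. Summing the increments shows that on $E'$, for all $u$ and $w$ simultaneously,
$$|u^T(M-Q-W_m)w|\le\frac{C\rho(u)\rho(w)}{\tilde\lambda}\Big(1+\sum_{i\le m}\Delta_i\Big).\tag{14}$$

*Step 3: closing the recursion.* We have $\Delta_{m+1}\le\zeta+\|x^T(N_{m+1}-Q)x\|_{L^2}/\tilde\lambda$. We bound the last term by taking $u=w=x$, a fresh observation, in (13) and (14).

The function $\rho(x)^2$ is a nonnegative quadratic form. On $E'$, (6) and (E3) with $\Theta=\Sigma$ give $\|\rho(x)^2\|_{L^2}\le3\kappa\gamma^2D_S$. So on $E'$,
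$$\Delta_{m+1}\le\zeta+\frac{\|x^TW_mx\|_{L^2}}{\tilde\lambda}+\frac{CD_S}{n^2}\Big(1+\sum_{i\le m}\Delta_i\Big).$$
By (13), Fubini's theorem and (6), the middle term has second moment at most
$$Cn\tilde\lambda^{-4}\,\mathbb E\|x\|_H^4\le CD_S^2/n^3 .$$
Let $d_i=(\mathbb E\,1_{E'}\Delta_i^2)^{1/2}$. Minkowski's inequality and $D_S\le2n$ yield
$$d_{m+1}\le\zeta+CD_Sn^{-3/2}+\frac Cn\sum_{i\le m}d_i\qquad(0\le m<n).$$
By the discrete Grönwall inequality, $d_i\le C(\zeta+D_Sn^{-3/2})$ for all $i\le n$. This proves (11).

*Step 4: summing over directions.* Write $\Theta=\sum_ju_ju_j^T$ and $\Theta'=\sum_lw_lw_l^T$. On $E'$ we have $\sum_j\rho(u_j)^2\le3\operatorname{tr}(H\Theta)$, and likewise for $\Theta'$. Sum (13) and the square of (14) over $j$ and $l$. The left side of (12) is then at most
$$C\tilde\lambda^{-2}\operatorname{tr}(H\Theta)\operatorname{tr}(H\Theta')\Big(n+\big(1+\textstyle\sum_id_i\big)^2\Big).$$
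The last factor is at most $C(n+n^2\zeta^2)$, and $\tilde\lambda=n\gamma$. ∎

### A.5 Main results

**Theorem 13.** *Let $\lambda\ge0$ and $n\ge c(k+1)$, and let $s$ be a weight with $\zeta<1/c$. Then*
$$\mathbb E\,1_E\|(P-Q)\beta\|_{\Sigma_T}^2\le Cb^2D_T\Big(\frac1n+\zeta^2\Big),$$
$$\mathbb E\,1_E\big(\sqrt V-\sqrt{\bar V}\big)^2\le C\Big((1+D_S)\Big(\frac1n+\zeta^2\Big)+\zeta\Big)\bar V .$$

*Proof.* Suppose first that $\lambda>0$.

*Step 1: all penalties equal $\lambda$ on $E$.* Let $X_{\le i}$ consist of the first $i$ rows of $X$. By the Woodbury identity, $\lambda+x_i^TN_ix_i$ is the Schur complement of the leading $(i-1)\times(i-1)$ block in
$$X_{\le i}\big(I+(n-i)S\big)^{-1}X_{\le i}^T+\operatorname{diag}(\ell_1,\dots,\ell_{i-1},\lambda).$$
It is at least the smallest eigenvalue of this matrix. Since $\ell_j\ge\lambda$, we obtain
$$\lambda+x_i^TN_ix_i\ge\lambda_{\min}\big(X(I+(n-i)S)^{-1}X^T+\lambda I\big).\tag{15}$$
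Taking $i=n$ shows that $s_n(x_n)\ge\tilde\lambda/L$ on $E$.

Let $\alpha$ be the probability that $s(x)<\tilde\lambda/(2L)$, and let $\hat\alpha$ be the corresponding sample frequency. We have $\mathbb E|\hat\alpha-\alpha|\le n^{-1/2}$. Permutation invariance of $E$, Markov's inequality and (11) give
$$\frac\alpha4-\frac1{\sqrt n}\le\mathbb E[1_E\hat\alpha]=\mathbb P\Big(E,\ s(x_n)<\frac{\tilde\lambda}{2L}\Big)\le\frac{4L^2}{\tilde\lambda^2}\,\mathbb E\,1_{E'}\big(s_n(x_n)-s(x_n)\big)^2\le C\Big(\zeta^2+\frac1n\Big).$$
For $c$ large, this forces $\kappa\sqrt\alpha\,\tilde\lambda/\tau\le L$. Split the expectation defining $S$ according to whether $s(x)<\tilde\lambda/(2L)$. By Cauchy–Schwarz,
$$nS\preceq\big(2L+\kappa\sqrt\alpha\,\tilde\lambda/\tau\big)\Sigma/\gamma\preceq3L\Sigma/\gamma .$$
By Lemma 7 with $a=3L$, the right side of (15) is at least $\tilde\lambda/(7KL^2)\ge\tau$ on $E$. So on $E$ every $\ell_i$ equals $\lambda$. Consequently, on $E$,
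$$M_n=P,\qquad X^TA^{-1}e_n=N_nx_n/s_n(x_n).$$

*Step 2: the bias.* Apply (12) with $M=M_n$, $\Theta=\Sigma_T$ and $\Theta'=\beta\beta^T$.

*Step 3: the variance.* Put $\hat V=v^2\sum_i\|Qx_i\|^2_{\Sigma_T}/s(x_i)^2$, whose mean is $\bar V$. The triangle inequality and permutation invariance give
$$\mathbb E\,1_E\big(\sqrt V-\sqrt{\hat V}\big)^2\le v^2n\,\mathbb E\,1_{E'}\Big\|\frac{N_nx_n}{s_n(x_n)}-\frac{Qx_n}{s(x_n)}\Big\|_{\Sigma_T}^2 .$$
Since $(1/s_n-1/s)^2\le|s_n-s|/\tau^3$, the right side is at most
$$\frac{2v^2n}{\tau^2}\,\mathbb E\,1_{E'}\|\Sigma_T^{1/2}(N_n-Q)\Sigma^{1/2}\|_{\rm F}^2+\frac{2v^2n}{\tau^3}\,\big\|\,\|Qx\|_{\Sigma_T}^2\big\|_{L^2}\,\mathbb E\,1_{E'}\|s_n-s\|_{L^2}.$$
By (6), (11), (12) and Lemma 9, this is at most
$$C\bar V\big(D_S(n^{-1}+\zeta^2)+\zeta+D_Sn^{-3/2}\big).$$
Also, (6) and Lemma 9 give $\operatorname{Var}\hat V\le C\bar V^2/n$. Hence $\mathbb E(\sqrt{\hat V}-\sqrt{\bar V})^2\le C\bar V/n$, which completes the case $\lambda>0$.

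*Step 4: the case $\lambda=0$.* Run A.4 and Steps 1–3 with a small penalty $\lambda'\in(0,\tilde\lambda]$, keeping $\tilde\lambda$, $\gamma$, $\tau$, $s$ and $E$ fixed. Lemma 9(a), (b) and (d) are unaffected. The matrix lower bounds in (E1) and Lemma 7 only improve. The defect changes by at most $\lambda'/\tilde\lambda$. So both bounds hold with the same constants and the new defect. On $E$ the matrix $A$ is invertible, so $P$ and $V$ converge as $\lambda'\downarrow0$. Fatou's lemma finishes the proof. ∎

**Proof of Theorem 1.** Part (i) is Lemma 10 together with Lemma 9(d). For part (ii), apply Theorem 13 with $\zeta=0$ and then Markov's inequality, noting that $|\sqrt B-\sqrt{\bar B}|\le\|(P-Q)\beta\|_{\Sigma_T}$.

Parts (i) and (ii) give
$$\big(\sqrt B-\sqrt{\bar B}\big)^2\le\frac{Cb^2}{\eta v^2}\min\{V,\bar V\}.$$
Since $V$ and $\bar V$ are comparable, the first claim of (iii) follows. The second is the triangle inequality for the plane vectors $(\sqrt B,\sqrt V)$ and $(\sqrt{\bar B},\sqrt{\bar V})$. The total failure probability is at most $\delta+8\pi_n+\eta$. ∎

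## Appendix B. What the covariances determine

### B.1 Proof of Theorem 3

Work on $E$. Let $w=Pu$ and $a=A^{-1}Xu$, so that $Xw=\lambda a$. By (8),
$$\|w\|_\Sigma^2\le K\gamma\big(\lambda\|a\|^2+\|w\|^2\big)=K\gamma\,u^TPu .$$
Thus $P\Sigma P\preceq K\gamma P$, which implies $\|\Sigma^{1/2}P\Sigma^{1/2}\|\le K\gamma$. Lemma 7 also gives $\|Pg\|_\Sigma\le\|g\|_\Sigma+C\|Xg\|/\sqrt n$ for all $g$.

Put $g=Gu$ and $h=G\beta$. Substituting $u=g+\Sigma g/\gamma$ and $\beta=h+\Sigma h/\gamma$ yields
$$u^T(P-G)\beta=-(Xg)^TA^{-1}Xh+\frac{(Pg)^T\Sigma h+g^T\Sigma Ph-g^T\Sigma h}\gamma+\frac{g^T\Sigma P\Sigma h}{\gamma^2}.$$
By (E3), $\|Xh\|^2\le2nb^2$. With (E1) and the two bounds above, this gives
$$|u^T(P-G)\beta|^2\le Cb^2\gamma^{-2}\big(\|u\|_H^2+\|XGu\|^2/n\big).\tag{16}$$

We use the following covariance bound (Vershynin, 2018, Theorem 9.2.4 and Exercise 9.2.5). Consider $n$ i.i.d. $\sigma$-sub-Gaussian vectors with second moment $\Omega$ and empirical second moment $\hat\Omega$. Let $r=\operatorname{tr}\Omega/\|\Omega\|$. Then, with probability at least $1-2e^{-t}$,
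$$\|\hat\Omega-\Omega\|\le C\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big)\|\Omega\| .$$
Applied to the vectors $\Sigma_T^{1/2}Gx_i$ with $t=n$, it gives
$$\|XG\Sigma_T^{1/2}\|^2/n\le C\gamma^2(\|\mathcal M\|+D_T/n).$$
Maximizing (16) over $u=\Sigma_T^{1/2}z$ with $\|z\|=1$ proves the first claim.

For (5), put $m=\|\mathcal T\|+\lambda_{k+1}\|\Sigma_{T,-k}\|/\gamma^2$. The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks, so $\|\mathcal M\|\le m$.

The vector $G\beta-(0,\beta_{-k})$ has coordinates $\gamma\beta_j/(\lambda_j+\gamma)$ for $j\le k$ and $-\lambda_j\beta_j/(\lambda_j+\gamma)$ for $j>k$. Bounding its two blocks separately shows that its squared $\Sigma_T$-norm is at most $2mb^2$. Finally, use (1), $\operatorname{tr}\mathcal T\le n\|\mathcal T\|$, and $\lambda_{k+1}/\gamma^2=(n/r_k)^2/\lambda_{k+1}$. ∎

### B.2 Proof of Theorem 4

*The source.* Suppose first that $b\|\mathcal M\|>0$. Choose a unit vector $a$ such that $u=\Sigma_T^{1/2}a$ satisfies $\|u\|_H^2=\gamma^2\|\mathcal M\|$. Define the unit vectors
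$$p=\Sigma^{1/2}G\beta/b,\qquad q=\Sigma^{1/2}Gu/\|u\|_H .$$
Let $O$ be the projector onto $\operatorname{span}(p+q)$ minus the projector onto $\operatorname{span}(p-q)$. It is symmetric, has norm at most 1 and rank at most 2, and satisfies $Op=q$.

Choose $\theta\in\{\pm1\}$ with $\theta\,u^TG\beta\ge0$. Let $\xi$ be a uniform random sign, and set
$$x=\Sigma^{1/2}z,\qquad z\mid\xi\sim N\Big(0,\ I+\frac\xi4(I+\theta O)\Big).$$
Then $\mathbb E[zz^T]=I$, and both conditional covariances lie between $I/2$ and $3I/2$. So the source is 2-sub-Gaussian, and Assumption 1 holds with $\kappa=3$.

*The Gram matrix.* Condition on the $n$ signs. The mean of $A_k$ is then diagonal, with entries in $[\tilde\lambda/2,3\tilde\lambda/2]$. For a unit vector $y\in\mathbb R^n$, the vector $X_{-k}^Ty$ is centered Gaussian with covariance at most $\frac32\Sigma_{S,-k}$. By Bernstein's inequality, $y^TA_ky$ is within $\tilde\lambda/8$ of its mean with probability at least $1-2e^{-r_k/C}$.

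Take a union bound over a $1/4$-net of size at most $9^n$, and use $r_k\ge cn$. With probability at least $1-2e^{-n}$,
$$\tfrac14\tilde\lambda I\preceq A_k\preceq\tfrac74\tilde\lambda I .$$
This gives CondNum$(k,2e^{-n},7)$, and Assumption 2 with $L=4$.

*The fixed point.* Given $\xi$, the mean of $\|x_{-k}\|^2$ is within $\lambda_{k+1}/2$ of $(1+\xi/4)\tilde\lambda$. Its variance is at most $C\tilde\lambda^2/r_k$. By Lemma 9(c) and $R_k\ge r_k$, the solution of (3) satisfies
$$\Big(\mathbb E\big(s(x)-(1+\xi/4)\tilde\lambda\big)^2\Big)^{1/2}\le C\tilde\lambda\big(k/n+n/r_k+r_k^{-1/2}\big)\le C\tilde\lambda/c .$$
Since $\mathbb E[\xi/(4+\xi)]=-1/15$, we have $\mathbb E[zz^T/(1+\xi/4)]=I-\theta O/15$. By Cauchy–Schwarz and $s\ge\tau$, for $c$ large,
$$nS=\gamma^{-1}\Sigma^{1/2}(I-\Upsilon)\Sigma^{1/2},\qquad \|\Upsilon-\theta O/15\|\le1/100 .$$
In particular, $\|\Upsilon\|\le1/13$. The resolvent identity gives
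$$Q-G=\gamma^{-1}G\Sigma^{1/2}\,\Upsilon\big(I-(I-G)\Upsilon\big)^{-1}\,\Sigma^{1/2}G .$$
The matrix $\Upsilon(I-(I-G)\Upsilon)^{-1}$ is within $\|\Upsilon\|^2/(1-\|\Upsilon\|)\le1/156$ of $\Upsilon$. Since $q^TOp=1$,
$$\sqrt{\bar B}\ge\theta\,u^TQ\beta\ge\theta\,u^T(Q-G)\beta\ge\Big(\frac1{15}-\frac1{100}-\frac1{156}\Big)b\|\mathcal M\|^{1/2}\ge\frac{b\|\mathcal M\|^{1/2}}{20}.$$

*Conclusion.* Lemma 9(b) gives $\big|\sqrt{\bar B}-\|G\beta\|_{\Sigma_T}\big|\le Cb\|\mathcal M\|^{1/2}$. Together with the last display, this shows that
$$\bar B\asymp\|G\beta\|^2_{\Sigma_T}+b^2\|\mathcal M\|,\tag{17}$$
with absolute constants. If $b\|\mathcal M\|=0$, take $O=0$; then (17) follows from Lemma 9(b) alone. Theorem 1(i) and (iii) with $\eta=1/20$ complete the proof. ∎

### B.3 Proof of Corollary 5

Here $\gamma=n^{-1/8}$ and $r_k=R_k=n^2$. Also $b^2\asymp n^{-1/4}$, $D_S\le3$ and $D_T\asymp\|\mathcal M\|\asymp\sqrt n$. The Gram matrix argument of B.2 applies to the Gaussian source as well, so Theorem 1(iii) applies to both sources.

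By Lemma 9, both in-distribution risks have order $b^2+D_S/n\asymp n^{-1/4}$. On the target, $\bar V\asymp n^{-1/2}$ for both.

The Gaussian law is invariant under sign changes of the coordinates, so its $Q$ is diagonal by Lemma 8. Hence $\bar B=\|Qe_1\|_\Sigma^2\asymp n^{-1/4}$. For the mixture, (17) gives $\bar B\asymp n^{1/4}$. ∎
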